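# On the Optimal Convergence Rate for Coupled Unit-demand Resources when Costs Are Observed at the Average Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent that repeatedly takes or declines one unit of each of $m$ indivisible resources. As in the algorithm of Alam, Shorten, Wirth and Yu, it consults its cost function only at its current average allocation. We determine how fast any scheme with this information can converge, for constant normalization factors, admissible strongly convex costs, and an optimum in a fixed interior cube. With one resource, the error after $k$ steps can be kept below $1/k$. With $m\ge2$ resources and continuously differentiable costs, the best worst-case error is of order $k^{-1/2}$, although the observations are exact. At almost every optimum, the best rate is $k^{-1/2-1/(2m)}$ up to logarithmic factors. If marginal costs are $\nu$-Hölder, both exponents are multiplied by $1+\nu$ and capped at one. The worst-case lower bound persists in a capacity-constrained network, whatever the control unit does.

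## I. Introduction

Parking spaces, shared bikes and charging points cannot be divided, so an operator can promise a user only an average share of them over time. Such a promise is useful if the average settles within the life of a contract. This makes the rate of convergence a basic question for smart-city control.

We start from the work of Alam, Shorten, Wirth and Yu [1], which extends the single-resource algorithm of [2] to several unit-demand resources. In it, each agent evaluates its marginal costs at its own average allocation and turns them into Bernoulli demands. The convergence theorems of [1] concern constant normalization factors, and the rate is left as an open problem. Later work [3] gives further convergence results by multi-time-scale stochastic approximation. Bernoulli demands bring sampling noise of order $k^{-1/2}$, whereas rounding costs only $1/k$. One might therefore expect derandomization to give the rate $1/k$.

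Specifically, we ask what rate is possible for *any* scheme that observes the cost only at the average allocations it has produced. This is all the information that the algorithm of [1] uses. It is also all that is available to an agent who learns its costs by experience. The restriction is essential, since an agent who can evaluate its cost everywhere can compute its optimum and round it.

The closest known rates come from herding, which is the Frank–Wolfe method with uniform averaging and has error $O(1/k)$ for a squared Euclidean cost with an interior optimum [4], [5]. Frank–Wolfe with other weights attains this error for smooth strongly convex costs with an interior optimum [6]. The classical polynomial lower bounds for exact first-order oracles need a dimension that grows with the horizon, because cutting-plane methods converge geometrically in fixed dimension [7]. Neely's converse for time averages [8] holds in fixed dimension, but it rests on unknown channel statistics. For exact observations in our setting, we know of no earlier lower bound beyond the rounding error $1/k$.

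Our main contribution is to show that indivisibility and coupling together create a larger obstruction, and to find its exponent. Up to time $k$, average allocations are rational points with denominators at most $k$. These points miss thin slabs beside rational hyperplanes, and a convex cost can hide the position of its optimum *along* such a slab.

Let $m\ge2$, let the normalization factors be constant, and consider admissible strongly convex costs with $\nu$-Hölder gradients and optimum in a fixed interior cube. Put $\beta=(1+\nu)/2$. We prove the following.

- The optimal worst-case error is of order exactly $k^{-\beta}$.
- Over optima of Diophantine type $\omega>m$ with a small enough Diophantine constant, the optimal exponent is $\min\{1,\beta(1+1/\omega)\}$.
- At almost every optimum, the optimal exponent is $\min\{1,\beta(1+1/m)\}$. Here, for each scheme and almost every optimum, one fixed cost realizes the lower bound at infinitely many times. The rate $1/k$ is attainable at almost every optimum if and only if $\nu>(m-1)/(m+1)$.

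One deterministic algorithm attains all three exponents.

Several of our tools are classical. Indistinguishable instances are the standard device of oracle complexity [7]. The second-moment step in Lemma IV.3 comes from the proof of the Khintchine–Groshev theorem [9]. The algorithm adapts the center-of-gravity method [7]. Combining cutting planes with the flatness theorem is a familiar idea in integer optimization, going back to Lenstra; see [10].

## II. Preliminaries

Suppose that $n$ agents share $m$ resources with capacities $C^1,\dots,C^m$. Agent $i$ has cost $g_i$, demands $\xi_i(k)\in\{0,1\}^m$ at time $k\ge1$, and has average allocation $y_i(k)=\frac1k\sum_{\ell=1}^k\xi_i(\ell)$. The averages should approach the solution of

$$\min_{y_1,\dots,y_n\in[0,1]^m}\ \sum_{i=1}^n g_i(y_i)\quad\text{subject to}\quad\sum_{i=1}^n y_i^j=C^j,\quad j=1,\dots,m.\tag{1}$$

In [1], a control unit broadcasts normalization factors $\Omega\in(0,\infty)^m$, and

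$$\xi_i^j(k+1)=1\quad\text{with probability}\quad\frac{\Omega^j\,y_i^j(k)}{\nabla_jg_i(y_i(k))}.\tag{2}$$

For constant $\Omega$, the limit in [1, Theorem IV.1] is the point $z_i$ with $\nabla g_i(z_i)=\Omega$. These points solve (1) with $C^j=\sum_iz_i^j$. The agents do not interact in this case, so we fix one agent and drop its index until Section VI.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\|t\|$ for the distance from a real number $t$ to $\mathbb Z$. Lebesgue measure and outer measure are $\operatorname{vol}$ and $\operatorname{vol}^*$. We put $[f]_\nu=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\nu$. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on $m$ and the parameters below, but never on time or on the scheme.

### A. Costs and schemes

Fix $\gamma\in(0,1/2)$ and $\nu\in[0,1]$. Let $Z=[\gamma,1-\gamma]^m$ and $\beta=(1+\nu)/2$. Fix also constants with

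$$0<\sigma_-<\gamma,\qquad1-\gamma<\sigma_+<1,\qquad0<\mu<\min_j\frac{\Omega^j}{1-\gamma},\qquad L>\sqrt m\,\max_j\frac{\Omega^j}{\gamma}.\tag{3}$$

**Definition II.1 (Cost functions).** The class $\mathcal G$ consists of all $g\in C^1([0,1]^m)$ with $g(0)=0$ such that, for all $x,y$ and $j$,

1. $\Omega^jy^j/\sigma_+\le\nabla_jg(y)\le\Omega^jy^j/\sigma_-$;
2. $\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\mu|x-y|^2$;
3. $[\nabla g]_\nu\le L$.

For $z\in Z$, let $\mathcal G_z$ be the set of $g\in\mathcal G$ with *optimum* $z$, that is, with $\nabla g(z)=\Omega$. A cost in $\mathcal G$ is *regular* if it is $C^\infty$ and satisfies 1–3 with all four constants $\sigma_-,\sigma_+,\mu,L$ strictly improved.

Condition 1 is the admissibility bound of [1], and it keeps the probabilities (2) in $[\sigma_-,\sigma_+]$. Condition 2 is a quantitative form of strict convexity. If $\nu=0$ and $L\ge|\Omega|/\sigma_-$, then condition 3 follows from condition 1. The case $\nu=0$ thus corresponds to the continuously differentiable costs of [1, Theorem IV.1].

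The purpose of (3) is to make the quadratics

$$Q_z(y)=\sum_{j=1}^m\frac{\Omega^j(y^j)^2}{2z^j},\qquad z\in Z,$$

regular members of $\mathcal G_z$. For these costs, (2) produces independent demands with mean $z$, so its error is of order $k^{-1/2}$.

**Definition II.2 (Scheme).** A *scheme* chooses $\xi(k+1)\in\{0,1\}^m$ as a measurable function of a random seed, its past demands, and the observations $g(y(\ell)),\nabla g(y(\ell))$ for $\ell\le k$. It may know all the parameters above, and its memory and computation are unrestricted. Its *error* on $g\in\mathcal G_z$ is $e_k(g)=\mathbb E|y(k)-z|$.

Up to time $k$, every observation is made in the finite set

$$F_k=[0,1]^m\cap\bigcup_{q=1}^k\tfrac1q\mathbb Z^m.$$

By induction on time, *two costs that coincide near $F_k$ produce the same $y(k)$ for each seed*.

Rounding alone rules out a rate $o(1/k)$. Indeed, for every scheme and every $g\in\mathcal G_z$,

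$$k\,e_k(g)+(k+1)\,e_{k+1}(g)\ge\|kz^1\|+\|(k+1)z^1\|\ge\|z^1\|\ge\gamma.\tag{4}$$

### B. Arithmetic and geometric tools

For $\omega>m$ and $\kappa>0$, the optima of *Diophantine type* $\omega$ with constant $\kappa$ form the set

$$\mathcal D(\omega,\kappa)=\{z\in Z:\ \|\langle a,z\rangle\|\ge\kappa|a|^{-\omega}\text{ for all }a\in\mathbb Z^m\setminus\{0\}\}.$$

Let $z$ be uniform on $[0,1]^m$, and let $a,b$ be nonzero integer vectors. Then $\langle a,z\rangle\bmod1$ is uniform. It is independent of $\langle b,z\rangle\bmod1$ when $a$ and $b$ are not parallel, because all nontrivial Fourier coefficients of the joint law vanish. An integer vector is *primitive* if its entries have greatest common divisor one. For $m\ge2$, primitive vectors have positive density in $\mathbb Z^m$.

**Theorem II.3 (Grünbaum [11]).** A closed half-space containing the centroid of a convex body contains at least one third of its volume.

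**Theorem II.4 (Khintchine's flatness theorem; see [12]).** For each $d$ there is a constant $K_d$ with the following property. If a convex body $B\subset\mathbb R^d$ contains no integer point, then $\max_{x\in B}\langle a,x\rangle-\min_{x\in B}\langle a,x\rangle\le K_d$ for some nonzero $a\in\mathbb Z^d$.

## III. Allocating a single unit-demand resource

With one resource, derandomization works as expected. The following rule is first-order sigma-delta modulation [13], which we recall for comparison.

**Proposition III.1 (Threshold rule).** Let $m=1$ and $g\in\mathcal G_z$. Put $\xi(1)=1$, and let $\xi(k+1)=1$ exactly when $g'(y(k))<\Omega$. Then $|y(k)-z|\le1/k$.

*Proof.* Let $d_k=k(y(k)-z)$, so that $d_1=1-z$. Since $g'$ is strictly increasing, $d_{k+1}=d_k+1-z$ if $d_k<0$, and $d_{k+1}=d_k-z$ otherwise. Hence $d_k\in[-1,1]$ for all $k$. ∎

The rule also applies coordinate by coordinate to separable costs $\sum_jg^j(y^j)$. The slower rates below are therefore caused by coupling.

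## IV. Lower bounds for multiple coupled unit-demand resources

Throughout this section, $m\ge2$. So that the lemmas also cover the network of Section VI, we fix $\alpha\in[0,1]$ and set

$$\Lambda^j(z)=\Omega^j\bigl(1+\alpha(1-2z^j)\bigr).$$

In the three lemmas, "$g$ has optimum $z$" means $\nabla g(z)=\Lambda(z)$, and $\mathcal G_z$ and $e_k$ are understood accordingly. Such a $z$ is unique, since $\nabla g-\Lambda$ is strongly monotone. The setting of Section II is $\alpha=0$.

The first lemma shows that a change of cost confined to a slab of width about $w$ can move the optimum by about $w^\beta$.

**Lemma IV.1 (Hiding the optimum).** Let $g_0$ be a regular cost with optimum $z_0$, let $W\subset Z$ be an open neighborhood of $z_0$ in $\mathbb R^m$, and let $\varepsilon>0$. Let $\mathcal V$ be the set of regular costs $g$ with $g=g_0$ outside $W$ and $\|g-g_0\|_{C^1}\le\varepsilon$.

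There are an open ball $U\subset W$ centered at $z_0$ and constants $\zeta,w_0\in(0,1/2)$ with the following property. Let $x\in U$, let $u$ be a unit vector, let $0<w\le w_0$, and put

$$A=w\,uu^{\top}+w^\beta(I-uu^{\top}).$$

Then there are costs $g_z\in\mathcal V\cap\mathcal G_z$, one for each $z\in x+\zeta A\mathbb B$, that all coincide outside the ellipsoid $x+A\mathbb B$.

*Proof.* Fix a smooth function $\chi$ with values in $[0,1]$ and compact support in $W$, equal to $1$ on a ball of radius $2R$ about $z_0$. Fix a smooth function $\theta$ supported in the open unit ball and equal to $1$ on $\frac12\mathbb B$.

Let $\eta\in(0,1]$ be chosen later. Take $U$ of radius at most $R$, and so small that $|\Lambda-\nabla g_0|\le\eta$ on $U$. Take $w_0<1/2$ with $w_0^\beta<R$. As $w\le w^\beta$, we have $\chi=1$ near $x+A\mathbb B$. Constants in this proof may depend on $g_0,\chi,\theta$, but not on $\eta,\zeta,x,u,w,z$.

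*Step 1: a valley common to all the costs.* Let $\psi(t)=(w^2+t^2)^\beta$. Then

$$\psi''(t)=2\beta(w^2+t^2)^{\beta-2}(w^2+\nu t^2),$$

and therefore

$$0\le\psi''\le2w^{\nu-1}\ \text{ on }\mathbb R,\qquad\psi''\ge\tfrac13w^{\nu-1}\ \text{ on }[-w,w].\tag{5}$$

Moreover, $[\psi']_\nu\le K$. For $\nu=0$ this follows from $|\psi'|\le1$, and for $\nu>0$ it follows by integrating $\psi''(t)\le2|t|^{\nu-1}$. Also, $\psi$ and $|\psi'|$ are at most $K$ on $[-\sqrt m,\sqrt m]$. Define

$$h_1(y)=\chi(y)\Bigl[\eta\,\psi(\langle u,y-x\rangle)+\langle\Lambda(x)-\nabla g_0(x),\,y-x\rangle\Bigr].$$

The product rule gives

$$\|h_1\|_{C^1}+[\nabla h_1]_\nu\le K\eta,\qquad\nabla^2h_1(y)\succeq\eta\,\chi(y)\,\psi''(\langle u,y-x\rangle)\,uu^{\top}-K\eta I.\tag{6}$$

*Step 2: a tilt inside the valley.* For $z\in x+\zeta A\mathbb B$, put $v=\Lambda(z)-\nabla(g_0+h_1)(z)$. Explicitly,

$$v=[\Lambda(z)-\Lambda(x)]-[\nabla g_0(z)-\nabla g_0(x)]-\eta\,\psi'(\langle u,z-x\rangle)\,u.$$

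The two brackets have norm at most $K\zeta w^\beta$. By (5) and $\psi'(0)=0$, the last term has norm at most $2\zeta w^\nu$. Since $Au=wu$ and $1+\nu=2\beta$, we obtain $|Av|\le K\zeta w^{2\beta}$. Define

$$h_2(y)=\langle v,y-x\rangle\,\theta\bigl(A^{-1}(y-x)\bigr),\qquad g_z=g_0+h_1+h_2.$$

As $\zeta<1/2$, we have $\nabla h_2(z)=v$, so $\nabla g_z(z)=\Lambda(z)$. Only $h_2$ depends on $z$, and it vanishes outside $x+A\mathbb B$.

*Step 3: membership in the class.* In the variable $s=A^{-1}(y-x)$, we have $h_2=\langle Av,s\rangle\theta(s)$. Its derivatives in $s$ of orders zero to two are at most $K\zeta w^{2\beta}$. Returning to $y$, we find a constant $K'$ with

$$|h_2|+|\nabla h_2|\le K'\zeta w^\nu,\qquad\pm\nabla^2h_2\preceq K'\zeta w^{2\beta}A^{-2}\preceq K'\zeta\bigl(w^{\nu-1}uu^{\top}+I\bigr).\tag{7}$$

Consequently,

$$|\nabla h_2(y)-\nabla h_2(y')|\le2K'\zeta\min\{w^\nu,\,w^{\nu-1}|y-y'|\}\le2K'\zeta|y-y'|^\nu.$$

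Choose $\zeta<1/2$ with $K'\zeta\le\eta/3$. On the support of $h_2$ we have $\chi=1$ and $|\langle u,y-x\rangle|\le w$. By (5), the $uu^{\top}$ term in (6) then absorbs the one in (7). Thus $h=h_1+h_2$ satisfies

$$\|h\|_{C^1}+[\nabla h]_\nu\le K\eta,\qquad\nabla^2h\succeq-K\eta I.$$

The function $h$ is supported in $W$, where every coordinate is at least $\gamma$, and $g_0$ satisfies conditions 1–3 with strictly better constants. Hence a sufficiently small $\eta$ gives $g_z\in\mathcal V$. ∎

We now place the ellipsoid where no observation can be made. For $a\in\mathbb Z^m\setminus\{0\}$, let

$$S(a,k)=\Bigl\{z\in[0,1]^m:\ \langle a,z\rangle\bmod1\in\bigl[\tfrac1{3k},\tfrac2{3k}\bigr]\Bigr\},\qquad w(a,k)=\frac1{4k|a|}.$$

The set $S(a,k)$ has volume $1/(3k)$. Given a scheme and the objects of Lemma IV.1, define

$$E_k(r)=\{z\in U:\ e_k(g)\le r\text{ for all }g\in\mathcal V\cap\mathcal G_z\}.$$

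**Lemma IV.2 (Few optima are located accurately).** If $w=w(a,k)\le w_0$, then

$$\operatorname{vol}^*\bigl(E_k(r)\cap S(a,k)\bigr)\le\frac Kk\Bigl(\frac r{w^\beta}\Bigr)^{m-1},$$

where $K$ depends only on $m$ and $\zeta$.

*Proof.* Take $u=a/|a|$, and let $x\in S(a,k)$. For $y\in F_k$, the number $\langle a,y\rangle$ is a multiple of $1/q$ for some $q\le k$, so its fractional part is not in $(0,1/k)$. Hence $|\langle a,y-x\rangle|\ge1/(3k)$, which gives $|\langle u,y-x\rangle|>w$. The closed ellipsoid $x+A\mathbb B$ therefore misses $F_k$.

Suppose that $x,z\in E_k(r)\cap S(a,k)$ and $z\in x+\zeta A\mathbb B$. The costs $g_x$ and $g_z$ of Lemma IV.1 coincide near $F_k$, so they produce the same $y(k)$. It follows that

$$|x-z|\le e_k(g_x)+e_k(g_z)\le2r.\tag{8}$$

The set $S(a,k)$ lies in at most $K|a|$ slabs normal to $u$, each of thickness $4w/3$. Cover it by at most $K|a|w^{-\beta(m-1)}$ boxes with side $\zeta w/\sqrt m$ along $u$ and sides $\zeta w^\beta/\sqrt m$ in $m-1$ orthogonal directions. Any two points $x,z$ of one box satisfy $z\in x+\zeta A\mathbb B$.

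By (8), the part of $E_k(r)\cap S(a,k)$ in one box has diameter at most $2r$, and so has outer measure at most $w(2r)^{m-1}$. Summing over the boxes and using $|a|w=1/(4k)$ proves the claim. ∎

For $k\ge2$, put

$$r_k=k^{-\beta(1+1/m)}(\ln k)^{\beta/m}.$$

**Lemma IV.3 (Exceptional optima form a null set).** In the setting of Lemma IV.1 with $\varepsilon\le1/2$, the set $E=\bigcap_{k>1/\varepsilon}E_k(r_k/\varepsilon)$ has measure zero for every scheme.

*Proof.* Let $a$ range over the primitive vectors with $|a|\ge16$, taking one from each pair $\pm a$. Set

$$k(a)=\bigl\lceil|a|^m\ln|a|\,\ln\ln|a|\bigr\rceil,\qquad S_a=S(a,k(a)).$$

For $k=k(a)$, we have

$$\frac{r_k}{w(a,k)^\beta}=\Bigl(\frac{4^m|a|^m\ln k}{k}\Bigr)^{\beta/m}\longrightarrow0\quad\text{as }|a|\to\infty.$$

By Lemma IV.2, $\operatorname{vol}^*(E\cap S_a)/\operatorname{vol}S_a\to0$.

Let $f_R=\sum_{|a|\le R}\mathbf 1_{S_a}$ and $M_R=\int f_R$. For large $i$, the vectors with $2^i\le|a|<2^{i+1}$ contribute at least $c/(i\ln i)$ to $\sum_a\operatorname{vol}S_a$. Hence $M_R\to\infty$. The sets $S_a$ are pairwise independent, so $f_R$ has variance at most $M_R$. Thus $f_R/M_R\to1$ in $L^2([0,1]^m)$.

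Let $\tilde E\subset[0,1]^m$ be a measurable hull of $E$, so that $\operatorname{vol}(\tilde E\cap S)=\operatorname{vol}^*(E\cap S)$ for every measurable $S$. Then

$$\operatorname{vol}\tilde E=\lim_{R\to\infty}\frac1{M_R}\sum_{|a|\le R}\operatorname{vol}^*(E\cap S_a)=0.\qquad∎$$

**Theorem IV.4 (Lower bounds).** Let $m\ge2$, and let $\Omega$ be constant. Every scheme satisfies the following.

(i) For every sufficiently large $k$, some $C^\infty$ cost $g\in\mathcal G$ with optimum in $Z$ has $e_k(g)\ge c\,k^{-\beta}$.

(ii) Let $\omega>m$, and let $\kappa>0$ be sufficiently small. For every sufficiently large $k$, some $C^\infty$ cost $g\in\mathcal G$ with optimum in $\mathcal D(\omega,\kappa)$ has

$$e_k(g)\ge c\,k^{-\min\{1,\,\beta(1+1/\omega)\}}.$$

(iii) For almost every $z\in Z$, there is a single cost $g\in\mathcal G_z$, of class $C^\infty$ away from $z$, with

$$\limsup_{k\to\infty}\frac{e_k(g)}{k^{-\beta(1+1/m)}(\ln k)^{\beta/m}}=\infty.$$

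The constants and thresholds in (i) and (ii) do not depend on the scheme. In (ii), they may depend on $\omega$ and $\kappa$.

*Proof.* For (i) and (ii), apply Lemma IV.1 with $z_0=(\frac12,\dots,\frac12)$, $g_0=Q_{z_0}$, $W=\operatorname{int}Z$ and $\varepsilon=1$. Let $a=(H,1,0,\dots,0)$ for a positive integer $H$. The ball $U$ contains an axis-parallel cube, and $S(a,k)$ has period $1/H$ in the first coordinate. Hence there are $H_0$ and $c_1>0$ such that

$$\operatorname{vol}(U\cap S(a,k))\ge c_1/k\qquad\text{for all }H\ge H_0,\ k\ge1.\tag{9}$$

*(i)* Take $H=H_0$, and let $r$ be the supremum of $e_k(g)$ over regular costs with optimum in $Z$. Then $E_k(r)=U$. For large $k$, Lemma IV.2 and (9) give $r\ge c\,w(a,k)^\beta\ge ck^{-\beta}$.

*(ii)* Take $H=\lceil k^{1/\omega}\rceil$ and $\kappa\le1/3$. For an integer vector $b\ne0$, put $\epsilon_b=\kappa|b|^{-\omega}$. We bound the volume of $\{z\in S(a,k):\|\langle b,z\rangle\|<\epsilon_b\}$. Since $a$ is primitive, there are three cases.

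- If $b$ is not parallel to $a$, independence bounds the volume by $2\epsilon_b/(3k)$.
- If $b=\pm ta$ with an integer $1\le t\le k$, the set is empty. Indeed, on $S(a,k)$ we have $\|\langle b,z\rangle\|\ge1/(3k)\ge\epsilon_b$.
- If $b=\pm ta$ with an integer $t>k$, the interval $[\frac1{3k},\frac2{3k}]$ meets at most $t/(3k)+2$ periods of $s\mapsto\|ts\|$. Each contributes at most $2\epsilon_b/t$, so the volume is at most $5\epsilon_b/k$.

As $\omega>m$, we have $5\sum_b\epsilon_b\le c_1/2$ for small $\kappa$. For large $k$, (9) then gives

$$\operatorname{vol}\bigl(\mathcal D(\omega,\kappa)\cap U\cap S(a,k)\bigr)\ge\frac{c_1}{2k}.$$

Let $r$ be the supremum of $e_k(g)$ over regular costs with optimum in $\mathcal D(\omega,\kappa)$. Then $E_k(r)\supset\mathcal D(\omega,\kappa)\cap U$, and Lemma IV.2 gives $r\ge c\,w(a,k)^\beta\ge ck^{-\beta(1+1/\omega)}$.

We have also shown that $\mathcal D(\omega,\kappa)$ has positive volume. The points of the unit cube within $c/k$ of $\frac1k\mathbb Z^m$ have volume at most $(2c)^m$. For small $c$, some $z\in\mathcal D(\omega,\kappa)$ is not among them, so $r\ge e_k(Q_z)\ge c/k$.

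*(iii)* We build a countable forest. A node of level $i\ge0$ carries a regular cost $g$, its optimum, and an open neighborhood $W\subset Z$ of that optimum. To the node we attach the ball $U$ and the null set $E$ given by Lemmas IV.1 and IV.3 with $\varepsilon=2^{-i-1}$.

As roots, take nodes with cost $Q_z$ and $W=\operatorname{int}Z$, where $z\in\operatorname{int}Z$. By Lindelöf's theorem, we can keep countably many of them whose balls $U$ cover $\operatorname{int}Z$.

Consider a node of level $i$ and a point $z'\in U\setminus(E\cup\mathbb Q^m)$. By the definition of $E$, there are a time $k'>2^{i+1}$ and a regular cost $g'$ with optimum $z'$ such that

$$g'=g\text{ outside }W,\qquad\|g'-g\|_{C^1}\le2^{-i-1},\qquad e_{k'}(g')>2^{i+1}r_{k'}.$$

Choose an open ball $W'\subset W$ centered at $z'$, of radius at most $r_{k'}$, whose closure misses the finite set $F_{k'}$. These data form a candidate child, whose ball $U'$ contains $z'$. By Lindelöf's theorem, we can keep countably many children whose balls cover $U\setminus(E\cup\mathbb Q^m)$.

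There are countably many nodes, and only a null set is lost at each. So almost every $z\in Z$ lies in all the balls $U_i$ along some infinite branch. Write $g_i,z_i,W_i,k_i$ for the data along that branch.

The costs $g_i$ converge in $C^1$ to a function $g$. It belongs to $\mathcal G$, because conditions 1–3 are closed under this convergence. For $i\ge1$ we have $|z_i-z|\le r_{k_i}\to0$, so $g$ has optimum $z$.

The sets $W_i$ are nested, so $g=g_i$ outside $W_i$. Hence $g$ is smooth away from $z$ and coincides with $g_i$ near $F_{k_i}$. These two costs produce the same $y(k_i)$, and therefore

$$e_{k_i}(g)\ge e_{k_i}(g_i)-|z_i-z|\ge(2^i-1)\,r_{k_i}.\qquad∎$$

**Remark IV.5 (Derandomization).** For $\nu=0$, part (i) says that no scheme improves uniformly on the order $k^{-1/2}$ of Bernoulli sampling. Assuming more derivatives does not help unless they are uniformly bounded, since the hard costs are $C^\infty$. Observing higher derivatives does not help either, since the costs being compared coincide near every observation point.

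## V. Allocating multiple unit-demand resources with the optimal exponents

We now match the lower bounds. The agent keeps an open convex set $P_s$ that contains its optimum. It steers its average to a central point of $P_s$ as soon as one can be reached exactly, and then uses the marginal cost there to cut $P_s$. The algorithm needs neither $\nu$, nor $L$, nor any arithmetic information about the optimum. Floors are taken coordinatewise.

> **Algorithm 1 (Algorithm of an agent).**
>
> *Input:* $\Omega,\mu,\gamma$.
>
> *Initialization:* $\xi(1)=(1,\dots,1)$, $\xi(2)=0$, $k_0=2$, $x_0=y(2)$, and $P_0=(\gamma/2,1-\gamma/2)^m$.
>
> *For* $s=0,1,2,\dots$:
>
> 1. Let $\bar x_s$ be the centroid of $P_s$, and let $D_s$ be its diameter.
> 2. Let $k_{s+1}$ be the least integer $q\ge(1+2D_s/\gamma)k_s$ for which $\frac12(\bar x_s+P_s)$ contains a point of $\frac1q\mathbb Z^m$. Let $x_{s+1}$ be the lexicographically first such point.
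> 3. For $k_s<k\le k_{s+1}$, choose the demands so that
> $$k\,y(k)=\Bigl\lfloor k_sx_s+\frac{k-k_s}{k_{s+1}-k_s}\,(k_{s+1}x_{s+1}-k_sx_s)\Bigr\rfloor.$$
> 4. Observe $v=\nabla g(x_{s+1})-\Omega$. If $v=0$, leave the loop and keep $k\,y(k)=\lfloor kx_{s+1}\rfloor$ forever. Otherwise, set
> $$P_{s+1}=P_s\cap\bigl\{y:\ \langle v,x_{s+1}-y\rangle>\tfrac\mu2|x_{s+1}-y|^2\bigr\}.$$

Its error depends on how well the multiples of the optimum fill the torus. For an integer $T\ge0$, let

$$\delta_T(z)=\max_{t\in\mathbb R^m}\ \min_{\ell=0,\dots,T}\operatorname{dist}(t+\ell z,\mathbb Z^m).$$

We have $\frac1{2(T+1)}\le\delta_T(z)\le\frac{\sqrt m}2$. The first inequality holds because $T+1$ points on a circle of length one leave a gap of length at least $1/(T+1)$.

**Theorem V.1 (Convergence of average allocations).** Let $\Omega$ be constant. Algorithm 1 is a deterministic scheme, and there are constants $c_0,K>0$ such that, for all $z\in Z$, $g\in\mathcal G_z$ and $k\ge2$,

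$$|y(k)-z|\le\frac Kk+K\Bigl(\frac{\delta_T(z)}k\Bigr)^\beta,\qquad T=\Bigl\lfloor\frac{c_0k}{\ln k}\Bigr\rfloor.$$

*Proof.* If $v=0$ is observed, then $x_{s+1}=z$, and the error is at most $\sqrt m/k$ from then on. It remains to consider the rounds that are executed. Let $\rho_s$ be the inradius of $P_s$.

*Step 1: the demands are binary.* The set intersected with $P_s$ in line 4 is an open ball with $x_{s+1}$ on its boundary. It contains $z$ by condition 2. By induction, $P_s$ is open and convex, $z\in P_s$, and $x_s\in\overline{P_s}$. In particular, $k_{s+1}$ exists.

The expression inside the floor in line 3 has slope

$$x_{s+1}+\frac{k_s}{k_{s+1}-k_s}(x_{s+1}-x_s).$$

The first term lies in $P_0$, and the second has norm at most $\gamma/2$. So the slope lies in $[0,1]^m$, and the floor has increments in $\{0,1\}^m$. Moreover, $y(k_{s+1})=x_{s+1}$, so the observation in line 4 is permitted.

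Before rounding, $y(k)$ lies on the segment from $x_s$ to $x_{s+1}$. Hence

$$|y(k)-z|\le D_s+\sqrt m/k\qquad\text{for }k_s\le k\le k_{s+1}.\tag{10}$$

*Step 2: $D_s\le K\rho_s^\beta$.* Choose $z'\in P_s$ with $d=|z'-z|\ge D_s/3$, and let $b=(z+z')/2$. Consider an earlier cut, made at a point $x$ with observation $v$, and put

$$\Phi(y)=\langle v,x-y\rangle-\tfrac\mu2|x-y|^2,\qquad G=\langle v,x-z\rangle,\qquad\Delta=G+d^2.$$

Conditions 2 and 3 give $0<\mu|x-z|^2\le G\le Lm$. Thus $\Phi(z)\ge G/2$ and $\Delta\le K$. Since $\Phi(z')>0$,

$$\Phi(b)=\tfrac12\bigl(\Phi(z)+\Phi(z')\bigr)+\tfrac\mu8d^2\ge c\Delta.$$

Next we bound $|v|$. The function $f=g-\langle\Omega,\cdot\rangle$ is convex, and its gradient vanishes at $z$. For $0<t\le\gamma$, the point $y=z+tv/|v|$ lies in $[0,1]^m$, and

$$f(z)+Lt^{1+\nu}\ge f(y)\ge f(x)+\langle v,y-x\rangle\ge f(z)-G+t|v|.$$

Taking $t=\gamma\,(G/(Lm))^{1/(1+\nu)}$ gives $|v|\le KG^{\nu/(1+\nu)}$. So, whenever $|y-b|\le d$,

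$$|\nabla\Phi(y)|\le|v|+\mu\bigl(|x-z|+\tfrac32d\bigr)\le K\Delta^{\nu/(1+\nu)}+K\Delta^{1/2}\le K\Delta^{\nu/(1+\nu)}.$$

It follows that $\Phi>0$ on the ball about $b$ of radius $\min\{d,c\Delta^{1/(1+\nu)}\}$, and this radius is at least $cd^{1/\beta}$. This holds for every earlier cut. Also, $b$ is at distance at least $\gamma/4$ from the boundary of $P_0$. Therefore $\rho_s\ge cd^{1/\beta}$, as required.

*Step 3: the sets shrink geometrically.* Write $x_{s+1}=(\bar x_s+x')/2$ with $x'\in P_s$. Then $x_{s+1}$ is the centroid of $\frac12(x'+P_s)$, which is a subset of $P_s$ of volume $2^{-m}\operatorname{vol}P_s$. The cut removes a closed half-space containing $x_{s+1}$. By Theorem II.3,

$$\operatorname{vol}P_{s+1}\le(1-2^{-m}/3)\operatorname{vol}P_s.$$

Together with Step 2, this gives constants $\lambda<1$ and $\Pi\ge1$ such that

$$\rho_s\le K\lambda^s,\qquad D_s\le K\lambda^{\beta s},\qquad\prod_s(1+2D_s/\gamma)\le\Pi.\tag{11}$$

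*Step 4: the length of a round.* Let $q_0\ge(1+2D_s/\gamma)k_s$ and $0\le T\le q_0/2$ be integers. We claim that

$$\rho_s>4\delta_T(z)/q_0\quad\Longrightarrow\quad k_{s+1}\le q_0+T.\tag{12}$$

Let $b_0$ be the center of an open ball of radius $\rho_s$ contained in $P_s$. By the definition of $\delta_T$, there are $\ell\in\{0,\dots,T\}$ and $p\in\mathbb Z^m$ with

$$\bigl|p-\tfrac34q_0\bar x_s-\tfrac14q_0b_0-\ell z\bigr|\le\delta_T(z)<\tfrac14q_0\rho_s.$$

Thus $p=\frac34q_0\bar x_s+\frac14q_0b_1+\ell z$ for some $b_1\in P_s$. The point $p/(q_0+\ell)$ is a convex combination of $\bar x_s$, $b_1$ and $z$ that gives weight at least $1/2$ to $\bar x_s$. It therefore lies in $\frac12(\bar x_s+P_s)$, which proves (12).

*Step 5: the error at time $k$.* Bounded values of $k$ are covered by enlarging $K$. Let $k$ be large, with $k_N\le k<k_{N+1}$. Put $q_*=\lceil k/(4\Pi)\rceil$, so that $q_*\ge2$ and $T\le q_*/2$.

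Suppose that $\rho_N>4\delta_T(z)/q_*$. Then $\rho_N\ge k^{-2}$, and (11) gives $N+1\le K_1\ln k$ for a constant $K_1$ independent of $c_0$.

Put $\hat k_s=\max\{k_s,q_*\}$. For $s\le N$ we have $\rho_s\ge\rho_N$, so (12) applies with $q_0=\lceil(1+2D_s/\gamma)\hat k_s\rceil$. It gives

$$\hat k_{s+1}\le(1+2D_s/\gamma)\hat k_s+T+1.$$

Iterating and using (11), we obtain

$$k<\hat k_{N+1}\le\Pi\bigl(q_*+(N+1)(T+1)\bigr)\le\frac k4+\Pi+\Pi K_1(c_0k+\ln k).$$

With $c_0=1/(4\Pi K_1)$, this is false for large $k$. Hence $\rho_N\le16\Pi\,\delta_T(z)/k$. Step 2 and (10) complete the proof. ∎

**Corollary V.2 (Rates).** For $g\in\mathcal G_z$ and $k\ge2$, Algorithm 1 satisfies the following.

(i) For every $z\in Z$, $\ e_k(g)\le Kk^{-\beta}$.

(ii) For $z\in\mathcal D(\omega,\kappa)$, with $K$ depending also on $\omega$ and $\kappa$,
$$e_k(g)\le K\bigl(k^{-1}+k^{-\beta(1+1/\omega)}(\ln k)^{\beta/\omega}\bigr).$$

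(iii) For almost every $z\in Z$, with $K$ depending also on $z$,
$$e_k(g)\le K\bigl(k^{-1}+k^{-\beta(1+1/m)}(\ln k)^{3\beta/m}\bigr).$$

*Proof.* Part (i) follows from $\delta_T\le\sqrt m/2$ and $\beta\le1$.

The other parts use a standard transference argument. Let $t$ attain the maximum that defines $\delta_T(z)$. The convex body

$$\{(x,\ell)\in\mathbb R^{m+1}:\ 0\le\ell\le T,\ |x-t-\ell z|\le\delta_T(z)/2\}$$

contains no integer point. By Theorem II.4, some nonzero $(a,a_0)\in\mathbb Z^{m+1}$ satisfies

$$\delta_T(z)\,|a|+T\,|\langle a,z\rangle+a_0|\le K_{m+1}.$$

For $T>K_{m+1}$, this forces $a\ne0$, with $\delta_T(z)\le K/|a|$ and $\|\langle a,z\rangle\|\le K/T$.

If $z\in\mathcal D(\omega,\kappa)$, the last inequality gives $|a|\ge cT^{1/\omega}$. Thus $\delta_T(z)\le KT^{-1/\omega}$, and (ii) follows from Theorem V.1.

The series $\sum_{a\ne0}|a|^{-m}\ln^{-2}(2|a|)$ converges. By the Borel–Cantelli lemma, almost every $z$ therefore has a constant $c>0$ with $\|\langle a,z\rangle\|\ge c|a|^{-m}\ln^{-2}(2|a|)$ for all $a\ne0$. For such $z$ we get $|a|\ge c(T/\ln^2T)^{1/m}$. With $T$ as in Theorem V.1, this gives $\delta_T(z)\le K(\ln^3k/k)^{1/m}$, and (iii) follows. ∎

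Together, Theorem IV.4, Corollary V.2 and (4) give the three exponents stated in the introduction. They also decide when the single-resource rate survives, including the borderline case.

**Corollary V.3 (Smoothness threshold).** Let $m\ge2$, and let $\Omega$ be constant. There is a scheme with $e_k(g)=O(1/k)$ for almost every $z\in Z$ and all $g\in\mathcal G_z$ if and only if

$$\nu>\frac{m-1}{m+1}.$$

*Proof.* The inequality is equivalent to $\beta(1+1/m)>1$. If it holds, apply Corollary V.2(iii). Otherwise $r_k\ge1/k$ for $k\ge3$, and Theorem IV.4(iii) excludes such a scheme. ∎

**Remark V.4 (Divisible resources).** Suppose that demands may lie anywhere in $[0,1]^m$. In Algorithm 1, omit the floors and take $x_{s+1}=\bar x_s$ and $k_{s+1}=\lceil(1+2D_s/\gamma)k_s\rceil$. Then (11) gives $k_{s+1}\le\Pi(s+3)$, and the error in round $s$ is at most $D_s$. The error at time $k$ is therefore at most $K\exp(-ck)$. So the lower bounds need indivisibility as well as coupling.

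## VI. Application to electric vehicle charging

In the application of [1], cars share level 1 and level 2 charging points, so $m=2$. The costs simulated there are separable, and so they do not show the obstruction. By contrast, the valley in Lemma IV.1 penalizes departures from a preferred linear combination of the two charger types.

A city agency might hope to gain speed by varying the normalization factors, or by letting the cars communicate. The next result shows that the lower bounds survive both.

**Theorem VI.1 (Arbitrary control units).** Let $m,n\ge2$, $C^j=n/2$ and $z_0=(\frac12,\dots,\frac12)$. Give agents $2,\dots,n$ the known cost $Q_{z_0}$. Consider any causal protocol, with arbitrary randomization, control signals and communication, that accesses the cost $g_1\in\mathcal G$ only through its values and gradients at the averages $y_1(\ell)$. Let $y_1^*$ be the allocation of agent 1 in the solution of (1).

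(i) For every sufficiently large $k$, some $C^\infty$ cost $g_1\in\mathcal G$ gives $\mathbb E|y_1(k)-y_1^*|\ge ck^{-\beta}$.

(ii) There is a ball $U$ about $z_0$, independent of the protocol, with the following property. For almost every $z\in U$, some $g_1\in\mathcal G$ gives $y_1^*=z$ and $\limsup_k\mathbb E|y_1(k)-y_1^*|/r_k=\infty$.

*Proof.* Take $\alpha=1/(n-1)$ in Section IV. Suppose that agent 1 receives $z\in Z$ and that the other agents share the remainder equally. Each of them then receives $(nz_0-z)/(n-1)\in Z$, where its marginal cost vector is $\Lambda(z)$. Hence $\nabla g_1(z)=\Lambda(z)$ implies the Karush–Kuhn–Tucker conditions of (1), and $y_1^*=z$.

The rest of the network can be simulated from a random seed and the history of agent 1. The protocol therefore defines a scheme for agent 1.

Lemmas IV.1–IV.3 hold for this $\alpha$. Since $\Lambda(z_0)=\Omega$, the cost $Q_{z_0}$ still has optimum $z_0$. The proof of Theorem IV.4(i) now applies unchanged and gives (i). The proof of Theorem IV.4(iii), with $Q_{z_0}$ as the only root, gives (ii). ∎

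Thus, with two charger types and $\nu=0$, any such protocol needs at least of order $\epsilon^{-2}$ periods to guarantee an expected error $\epsilon$ for all costs in $\mathcal G$.

## VII. Conclusion

We studied schemes that observe costs only at their own average allocations. For constant normalization factors and admissible strongly convex costs with an interior optimum, we found the optimal exponents of convergence. With two or more coupled resources, they depend on the smoothness of the cost and on how close the optimum lies to rational hyperplanes. For continuously differentiable costs, no such scheme has a worst-case error smaller than order $k^{-1/2}$.

Three questions remain open. The Diophantine and almost-everywhere bounds match only up to logarithmic factors. Our upper bounds concern constant normalization factors, so it remains to decide whether the same exponents are attainable when the control unit must find those factors from aggregate demand. Finally, Algorithm 1 computes centroids and searches for lattice points, and its constants depend on $m$. It would be useful to have a rule as simple as (2) with the same exponents.
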